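# Approximate Vector Equilibria on Hadamard Manifolds from a KKM Condition on Few Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We study coercive generalized vector equilibrium problems on an $n$-dimensional Hadamard manifold when the Knaster–Kuratowski–Mazurkiewicz covering condition holds only for sets of at most $k$ points, $2\le k\le n+1$. Exact solutions may then fail to exist. If the curvature is at most $-1$, we prove that some point lies within distance $\operatorname{artanh}\sqrt{(n+1-k)/(nk)}$ of every constraint set, whatever the size of the domain. This constant is optimal in hyperbolic space for every $n$ and $k$. For $k=2$, a uniform bound exists if and only if the manifold is Gromov hyperbolic. On a symmetric Hadamard manifold, one exists if and only if $k$ exceeds the rank.

**Keywords** Vector equilibrium problem · KKM Lemma · Hadamard manifold · Gromov hyperbolicity · Symmetric space

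**AMS subject classification** 90C33 · 52A35 · 53C23 · 53C35

## 1 Introduction

The generalized vector equilibrium problem (GVEP) asks for a point that satisfies a family of constraints, one for each competing point. Since the work of Fan [1], the usual route to existence has been the Knaster–Kuratowski–Mazurkiewicz (KKM) Lemma; see, for instance, Ansari and Yao [2] and Zhou and Chen [3]. The lemma needs a covering condition on the convex hulls of finite sets. Some problems supply this condition only for small sets. Majority voting and quasimonotone Minty variational inequalities, for example, supply it for pairs; for the latter, the full condition is the stronger property of proper quasimonotonicity [4]. In $\mathbb R^n$, a condition on at most $n$ points gives no uniform conclusion, because a counterexample can be dilated.

Colao et al. [5] and Bento et al. [6] developed the KKM method on Hadamard manifolds, and Wang et al. [7] treated equilibrium problems on more general manifolds through variational inequalities. Batista, Bento and Ferreira [8] obtained an existence theorem for the GVEP, illustrated it in the hyperbolic plane, and proposed hyperbolic spaces as a further direction. These theorems carry the linear conclusions over to curved spaces. We ask whether negative curvature gives more: *can it replace part of the covering condition?* We show that it can, at the price of a bounded displacement. We find the best bound under a negative upper curvature bound, and the number of points needed in each symmetric Hadamard manifold.

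The closest results that we know come from geometry. The dimension-free Carathéodory and Helly theorems of Adiprasito et al. [9] use $k$ points or sets at a time, with errors proportional to the size of the configuration. The Helly theorem of Chepoi et al. [10] for hyperbolic spaces has a uniform error, but concerns quasiconvex sets, whereas our constraint sets need not even be connected. In higher rank, Kleiner and Lang [11] proved slimness of simplices whose facets are quasi-isometrically embedded, and Islam and Rago [12] used the classical KKM Lemma in their study of coarse higher medians. As far as we know, the question above has not been considered.

Sect. 2 fixes the notation and the standard facts that we use. Sect. 3 contains the three theorems and their proofs, and Sect. 4 closes with an open question.

## 2 Notations and Basic Definitions

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ with distance $d$. We write $[x,y]$ for a geodesic segment, $\operatorname{conv}A$ for the smallest convex set containing $A$, and $N_R(A):=\{x:d(x,A)\le R\}$. The closure of a convex set is convex. The distance to a closed convex set is a convex function, and the projection onto such a set is nonexpansive. The maps $\exp_x^{-1}$ are also nonexpansive; see [13]. If the sectional curvature is at most $-1$, Hessian comparison gives
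$$\operatorname{Hess}\cosh d(\cdot,y)\ \ge\ \cosh d(\cdot,y)\,\langle\cdot,\cdot\rangle. \tag{1}$$

Let $\Delta$ be the standard simplex with vertices $e_0,\dots,e_m$, and let $y_0,\dots,y_m\in M$. For $\lambda\in\Delta$, the function $\sum\lambda_id^2(\cdot,y_i)$ has a unique minimizer $b(\lambda)$, the *barycenter* [14]. It depends continuously on $\lambda$, lies in every closed convex set containing the $y_i$ with $\lambda_i>0$, and satisfies $\sum\lambda_i\exp^{-1}_{b(\lambda)}y_i=0$.

Let $\delta(M)\in[0,\infty]$ be the least $\delta$ such that each side of every geodesic triangle lies in the $\delta$-neighborhood of the other two. The manifold is *Gromov hyperbolic* iff $\delta(M)<\infty$.

A *flat* is a convex subset isometric to a Euclidean space. If $M$ is symmetric, its maximal flats have a common dimension, the *rank*, and $M$ is the product of a Euclidean space and a space of noncompact type. We use the following standard facts about closed Weyl chambers at infinity; see [15–17].

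**Lemma 2.1** *Let $M$ be symmetric of noncompact type.*

*(i) Isometries act transitively on the pairs $(x,E)$, where $E$ is a maximal flat and $x\in E$. The ideal boundary $\partial E$ consists of finitely many chambers.*

*(ii) The chambers cover the ideal boundary of $M$ and form a compact space. For each $o\in M$ and each chamber $\tau$, there is a maximal flat through $o$ whose boundary contains $\tau$.*

*(iii) Each chamber has an opposite chamber in the boundary of every maximal flat.*

*(iv) Opposite chambers $\tau,\tau'$ are antipodal in the boundary of a unique maximal flat $E(\tau,\tau')$. The opposite pairs form an open set, on which $d(x,E(\tau,\tau'))$ is continuous for each $x$.*

## 3 Generalized Vector Equilibrium Problem under a $k$-Point Condition

Let $\Omega\subseteq M$ be nonempty, closed and convex, and let $\mathbb Y$ be a topological vector space. For $x\in\Omega$, let $C(x)\subset\mathbb Y$ be a closed convex cone with nonempty interior. Given $F:\Omega\times\Omega\rightrightarrows\mathbb Y$, define the *constraint sets*
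$$G(y):=\{x\in\Omega:\ F(x,y)\not\subseteq-\operatorname{int}C(x)\},\qquad y\in\Omega.$$
The GVEP asks for a point of $\bigcap_yG(y)$. For $r\ge0$, we call $x^*\in\Omega$ an *$r$-solution* iff
$$d(x^*,G(y))\le r,\qquad\forall\,y\in\Omega.$$
When the constraint sets are closed, this means that each competitor $y$ can be answered by moving at most $r$ from $x^*$. In that case the $0$-solutions are the solutions.

For $k\ge2$, we call the problem *$k$-admissible* iff:

**a1.** $\operatorname{conv}\{y_1,\dots,y_k\}\subseteq\bigcup_{i=1}^kG(y_i)$ for all $y_1,\dots,y_k\in\Omega$, repetitions allowed;

**a2.** $G(\bar y)$ is bounded for some $\bar y\in\Omega$.

No continuity is assumed. Let $r_k(M)\in[0,\infty]$ be the infimum of the numbers $r$ such that every $k$-admissible problem, on every $\Omega\subseteq M$, has an $r$-solution.

Every mapping $G:\Omega\rightrightarrows\Omega$ comes from a GVEP: take $C\equiv\mathbb R_+$, and let $F(x,y)$ be $0$ for $x\in G(y)$ and $-1$ otherwise. Our results are therefore also statements about the KKM Lemma itself.

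*Remark 3.1* Assumption **a2** is the coercivity condition of [8]. That paper also assumes that $F(x,x)\not\subseteq-\operatorname{int}C(x)$ and that $F$ is *$C(x)$-quasiconvex-like*, that is,
$$F(x,\gamma(t))\subseteq F(x,\gamma(0))-C(x)\quad\text{or}\quad F(x,\gamma(t))\subseteq F(x,\gamma(1))-C(x) \tag{2}$$
for all $x$, all geodesics $\gamma:[0,1]\to\Omega$ and all $t$. Then $\{y:x\notin G(y)\}$ is convex and omits $x$, so **a1** holds for every $k$. For $k=2$, it suffices to require (2) when $\gamma(t)=x$.

*Example 3.1* Let $\Omega$ be compact and let $f_1,\dots,f_m:\Omega\to\mathbb R$ be continuous and quasiconvex. Let $G(y)$ consist of the points $x$ with $f_j(x)\le f_j(y)$ for at least $m/k$ indices $j$. If $x\notin G(y_1)\cup\dots\cup G(y_k)$, then some $j$ satisfies $f_j(y_i)<f_j(x)$ for all $i$. Hence $x\notin\operatorname{conv}\{y_1,\dots,y_k\}$, and the problem is $k$-admissible. For $k=2$ this is majority voting, where the idea of an $r$-solution appears as the *finagle point* of Wuffle et al. [18].

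*Example 3.2* Let $\Omega$ be compact and let $A$ be a quasimonotone vector field, so that $\langle A(y),\exp_y^{-1}z\rangle$ and $\langle A(z),\exp_z^{-1}y\rangle$ are never both positive. The Minty problem, with $G(y)=\{x\in\Omega:\langle A(y),\exp_y^{-1}x\rangle\le0\}$, is $2$-admissible. Each $r$-solution satisfies $\langle A(y),\exp_y^{-1}x^*\rangle\le r\|A(y)\|$ for all $y\in\Omega$.

Our first result gives the best radius under a curvature bound.

**Theorem 3.1** *Let $a>0$, $2\le k\le n+1$ and*
$$r:=\frac1a\operatorname{artanh}\sqrt{\frac{n+1-k}{nk}}.$$

*(i) If the sectional curvature of $M$ is at most $-a^2$, then the $r$-solutions of each $k$-admissible GVEP form a nonempty compact set.*

*(ii) If $M$ has constant curvature $-a^2$, then $r_k(M)=r$. More precisely, for each $r'\in[0,r)$ there is a $k$-admissible problem on a closed ball that has no $r'$-solution, with $C\equiv\mathbb R_+$ and $F$ real-valued and continuous.*

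*Remark 3.2* The radius vanishes for $k=n+1$, in agreement with the KKM Lemma. In every dimension it is less than $a^{-1}\operatorname{artanh}(1/\sqrt k)$. For $k=2$ and $a=1$, it equals $\frac12\ln3$ in the plane and increases to $\ln(1+\sqrt2)$ as $n\to\infty$.

The next two results describe when a uniform radius exists.

**Theorem 3.2** *Every Hadamard manifold satisfies $\delta(M)/2\le r_2(M)\le2\delta(M)$. In particular, $r_2(M)<\infty$ iff $M$ is Gromov hyperbolic.*

**Theorem 3.3** *Let $M$ be a symmetric Hadamard manifold of rank $\rho$, and let $k\ge2$. Then $r_k(M)<\infty$ iff $k>\rho$.*

*Example 3.3* The positive definite $p\times p$ matrices, $p\ge2$, with the affine-invariant metric form a symmetric Hadamard manifold of dimension $p(p+1)/2$ and rank $p$. A covering condition on $p+1$ points gives a uniform radius there, and a condition on $p$ points does not.

We prepare the proofs with six lemmas. A *$k$-system* consists of points $y_0,\dots,y_m\in M$ and sets $G_0,\dots,G_m\subseteq M$ such that
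$$\operatorname{conv}\{y_i:i\in I\}\subseteq\bigcup_{i\in I}G_i,\qquad 1\le|I|\le k.$$

**Lemma 3.1** *If $\bigcap_iN_r(G_i)\neq\varnothing$ for every $k$-system in $M$, then the $r$-solutions of each $k$-admissible GVEP form a nonempty compact set.*

*Proof* The sets $\Omega\cap N_r(G(y))$ are closed, and one of them is compact by **a2**. By **a1** and the hypothesis, finitely many of the sets $N_r(G(y))$ always have a common point. Its projection onto $\Omega$ is again a common point, because $G(y)\subseteq\Omega$. The finite intersection property gives the result. □

**Lemma 3.2** *If a $k$-system satisfies $\bigcap_iN_r(G_i)=\varnothing$, then there are $x\in M$ and a nonempty index set $I$ such that*
$$0\in\operatorname{conv}\{\exp_x^{-1}y_i:i\in I\},\qquad d(x,G_i)>r\quad\forall\,i\in I. \tag{3}$$

*Proof* The functions $\max\{0,d(\cdot,G_i)-r\}$ have a positive sum. Dividing by it gives a continuous map
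$$g:M\to\Delta,\qquad g_i(x)>0\iff d(x,G_i)>r. \tag{4}$$
By Brouwer's theorem, $g(b(\lambda))=\lambda$ for some $\lambda$. Take $x=b(\lambda)$ and $I=\{i:\lambda_i>0\}$. □

The next lemma is a Euclidean estimate of Carathéodory type. Its proof follows the descent through facets used by Bárány and Füredi [19].

**Lemma 3.3** *Let $m\ge k\ge2$. If $v_1,\dots,v_m$ lie in a Euclidean unit ball centered at $0$ and $0\in\operatorname{conv}\{v_i\}$, then some convex combination $v$ of at most $k$ of them satisfies*
$$\|v\|^2\le\frac{m-k}{k(m-1)}.$$

*Proof* The bound equals $1-c_m$, where $c_m:=\frac{m(k-1)}{k(m-1)}$ decreases with $m$. We use induction on $m$, the case $m=k$ being trivial. For $m>k$, we may assume that no proper subfamily has $0$ in its hull. The $v_i$ are then the vertices of a simplex, and $0=\sum\lambda_iv_i$ with positive weights of sum $1$.

Some $\lambda_i$ is at most $1/m$, and the point $-\lambda_iv_i/(1-\lambda_i)$ lies in a facet. Hence a point $q$ of the relative boundary nearest to $0$ has norm $t\le1/(m-1)$. The ball of radius $t$ about $0$ in the span of the $v_i$ lies in the simplex, so $q$ is orthogonal to a facet containing it. The $m-1$ vertices of this facet are thus within $\sqrt{1-t^2}$ of $q$.

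By induction, a convex combination $v$ of at most $k$ of these vertices satisfies $\|v-q\|^2\le(1-t^2)(1-c_{m-1})$. Therefore
$$\|v\|^2\le1-(1-t^2)c_{m-1}\le1-\frac{m(m-2)}{(m-1)^2}\,c_{m-1}=1-c_m.\qquad\square$$

**Lemma 3.4** *Suppose that the curvature is at most $-1$, and let $x,y_1,\dots,y_k\in M$. Let $v_i\in T_xM$ point toward $y_i$ and have norm $\tanh d(x,y_i)$. For all convex weights $\mu_i$,*
$$\tanh d\big(x,\operatorname{conv}\{y_1,\dots,y_k\}\big)\le\Big\|\sum\mu_iv_i\Big\|.$$

*Proof* Put $\varphi:=\sum\mu_i\cosh d(\cdot,y_i)/\cosh d(x,y_i)$. Then $\varphi(x)=1$, $\operatorname{grad}\varphi(x)=-\sum\mu_iv_i$, and $\|\operatorname{grad}\varphi\|<\varphi$ everywhere. Projection onto the closed hull of the $y_i$ does not increase $\varphi$, so $\varphi$ has a global minimizer $q$ in that set.

Let $\gamma:[0,\ell]\to M$ be the unit-speed geodesic from $q$ to $x$, and put $\psi:=(\varphi\circ\gamma)'/(\varphi\circ\gamma)$. We have $\psi(0)=0$ and $|\psi|<1$, and (1) gives $\psi'\ge1-\psi^2$. Thus $(\operatorname{artanh}\psi)'\ge1$, and $\tanh\ell\le\psi(\ell)\le\|\sum\mu_iv_i\|$. □

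In the last two lemmas, $M$ is symmetric of rank $\rho$. A set has *type $(L,D)$* iff it lies in the $D$-neighborhood of a union of at most $L$ maximal flats. The first lemma is a coarse analogue of a finite covering property of apartments in affine buildings; compare [20].

**Lemma 3.5** *There are constants $w$ and $D_0$, depending only on $M$, with the following property. If $A$ has type $(L,D)$ and $o\in M$, then $\bigcup_{x\in A}[o,x]$ has type $(wL,D+D_0)$.*

*Proof* The distance to a flat through $o$ is convex and vanishes at $o$. It therefore suffices to prove:

$(*)$ each maximal flat $E$ lies in the $D_0$-neighborhood of a union of at most $w$ maximal flats through $o$.

Every maximal flat contains the Euclidean factor, so we may assume that $M$ has noncompact type. For each chamber $\tau'\subset\partial E$, let $E_{\tau'}$ be a maximal flat through $o$ with $\tau'$ in its boundary. These are our $w$ flats.

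Fix $x\in E$. By Lemma 2.1(ii)–(iv) and compactness, there is $D_1$ such that every chamber $\tau$ has an opposite $\tau'\subset\partial E$ with $d(x,E(\tau,\tau'))\le D_1$. By Lemma 2.1(i), $D_1$ can be chosen independently of $(x,E)$.

Suppose that $\ell:=d(x,o)>0$. Let $\xi$ be the endpoint of the ray from $x$ through $o$, let $\tau$ be a chamber containing $\xi$, and choose $\tau'$ as above. Take $x'\in E(\tau,\tau')$ with $d(x,x')\le D_1$, and let $o'$ be the point at distance $\ell$ along the ray from $x'$ to $\xi$. The distance between asymptotic rays does not increase, so $d(o,o')\le D_1$.

The ray from $o'$ through $x'$ lies in $E(\tau,\tau')$ and ends at the antipode $\eta\in\tau'$ of $\xi$. The ray from $o$ to $\eta$ lies in $E_{\tau'}$, and at time $\ell$ it is within $D_1$ of $x'$. Hence $d(x,E_{\tau'})\le2D_1=:D_0$. □

From now on, chains are singular chains with coefficients in $\mathbb Z/2$, and $|z|$ denotes the support of $z$.

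**Lemma 3.6** *For all $L$ and $D$ there is $D'=D'(M,L,D)$ such that every $j$-cycle $z$, with $j\ge\rho$ and $|z|$ of type $(L,D)$, bounds a chain in $N_{D'}(|z|)$.*

*Proof* We begin with the finite union argument for asymptotic dimension [21]. A *$t$-component* of a set is a class of points joined by finite sequences in the set with steps at most $t$. We claim that a union of $l$ maximal flats can be colored with $\rho+1$ colors so that the $t$-components of each color have diameter at most $B(\rho,l,t)$.

For $l=1$, this is the standard fact that $\mathbb R^\rho$ has asymptotic dimension $\rho$. Suppose that a union $A_1$ has been colored with bound $B_1$, and add a flat $E$. Color $E\setminus A_1$ by restricting a coloring of $E$ whose monochromatic $(B_1+2t)$-components have diameter at most $B_2$. In a monochromatic sequence with steps at most $t$, successive visits to $E\setminus A_1$ are at most $B_1+2t$ apart. The sequence thus has diameter at most $B_2+2B_1+2t$, which proves the claim.

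Let $X$ be the geodesic cone over $|z|$ from any point. It is compact, and $z$ bounds in it. By Lemma 3.5, $X\subseteq N_{D+D_0}(A)$ for a union $A$ of at most $wL$ maximal flats. Put $s:=D+D_0+1$ and color $A$ with $t=2s$. The open $s$-neighborhoods of the monochromatic components cover $X$ and have diameter at most $D':=B(\rho,wL,2s)+2s$. Those of the same color are disjoint. Hence the nerve $K$ of a finite subcover $\{V_\alpha\}$ has dimension at most $\rho$.

Let $\pi:X\to K$ come from a subordinate partition of unity. Choose a point in each $V_\alpha$, and define $h:K\to M$ by taking barycenters of these points. If the sets of a simplex all contain $x$, then $h$ maps that simplex into the closed ball of radius $D'$ about $x$. In particular, $d(h\pi(x),x)\le D'$.

Let $K_0\subseteq K$ consist of the simplices whose sets have a common point in $|z|$. Then $\pi(|z|)\subseteq K_0$ and $h(K_0)\subseteq N_{D'}(|z|)$. The cycle $\pi_\#z$ bounds in $K$, and $H_{j+1}(K,K_0)=0$ because $j+1>\rho$. So $\pi_\#z$ bounds in $K_0$, and $h_\#\pi_\#z$ bounds in $N_{D'}(|z|)$. The geodesic homotopy shows that $z$ is homologous to $h_\#\pi_\#z$ in the same set. □

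We can now prove the three theorems.

*Proof of Theorem 3.1* After rescaling, we may take $a=1$.

(i) Suppose that a $k$-system has $\bigcap_iN_r(G_i)=\varnothing$, and take $x$ and $I$ as in (3). The vectors $v_i$ of Lemma 3.4 lie in the unit ball and are positive multiples of the $\exp_x^{-1}y_i$. By Carathéodory's theorem, $0$ is in the hull of at most $n+1$ of the $v_i$, $i\in I$. By Lemma 3.3, a convex combination of at most $k$ of them has norm at most $\tanh r$. Lemma 3.4 then gives $J\subseteq I$ with $|J|\le k$ and $d(x,\operatorname{conv}\{y_j:j\in J\})\le r$. Hence $d(x,G_j)\le r$ for some $j\in J$, contrary to (3). Lemma 3.1 completes the proof.

(ii) We may assume that $k\le n$, so that $s:=\sinh r>0$. Equip $\mathbb R\times\mathbb R^n$ with the form $\langle p,q\rangle=-p^0q^0+\vec p\cdot\vec q$, and use the model
$$M=\{p:\langle p,p\rangle=-1,\ p^0>0\}.$$
The projection $\pi_pv:=v+\langle v,p\rangle p$ onto $T_pM$ satisfies
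$$\|\pi_pv\|^2=\langle v,v\rangle+\langle v,p\rangle^2,\qquad\|\pi_px\|=\sinh d(p,x)\quad(x\in M).$$

Choose unit vectors $u_0,\dots,u_n\in\mathbb R^n$ with $u_i\cdot u_j=-1/n$ for $i\ne j$, and put
$$z_i:=\big(s^2,\,(1+s^2)u_i\big),\qquad\text{so that}\quad\langle z_i,z_i\rangle=1+2s^2.$$
If at most $k$ of the convex weights $\mu_i$ are nonzero, then
$$\Big\|\sum\mu_iu_i\Big\|^2=\frac{n+1}{n}\sum\mu_i^2-\frac1n\ge\frac{n+1-k}{nk}=\frac{s^2}{1+s^2}.$$
Consequently, for such weights and every $p\in M$,
$$\Big\|\sum\mu_i\pi_pz_i\Big\|^2\ge-s^4+(1+s^2)s^2=s^2. \tag{5}$$

Define the continuous bifunction
$$F(p,y):=\min_{0\le i\le n}\Big\{\sqrt{\|\pi_pz_i\|^2-s^2}\;\|\pi_py\|-\langle\pi_pz_i,\pi_py\rangle\Big\}.$$
Since $\|\pi_pz_i\|>s$, the formula for the distance from a point to a ray shows that
$$F(p,y)<0\iff\pi_py=t(\pi_pz_i+e)\ \text{ for some } i,\ t>0,\ e\in T_pM,\ \|e\|<s. \tag{6}$$

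To check **a1**, suppose that $p\in\operatorname{conv}\{y_1,\dots,y_k\}$ and $F(p,y_j)<0$ for all $j$. The point $p$ is a nonnegative linear combination of the $y_j$, so a nontrivial nonnegative combination of the $\pi_py_j$ vanishes. By (6), a convex combination of at most $k$ of the $\pi_pz_i$ then has norm less than $s$. This contradicts (5). Thus $F$ defines a $k$-admissible problem on every closed ball.

Choose $\theta\in(0,1)$ with $\theta s>\sinh r'$, and set
$$Q:=\frac{1+s^2}{s\sqrt{2\theta(1-\theta)}}>1,\qquad\Omega:=\{x\in M:x^0\le Q^2\}.$$
The set $\Omega$ is a closed ball. Let $x\in\Omega$. The average of the $z_i$ is $(s^2,0)$, so $-\langle x,z_i\rangle\ge s^2x^0$ for some $i$. For this $i$,
$$\nu^2:=-\langle x+\theta z_i,x+\theta z_i\rangle\ge1-\theta^2+2\theta s^2(x^0-\theta)\ge2\theta(1-\theta)s^2x^0>0.$$
Taking $\nu>0$, the point $y:=(x+\theta z_i)/\nu$ lies in $M$. It lies in $\Omega$, because $y^0\le(1+s^2)x^0/\nu\le Q\sqrt{x^0}\le Q^2$. For every $p$,
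$$\pi_py=\frac\theta\nu\Big(\pi_pz_i+\frac{\pi_px}{\theta}\Big).$$
By (6), $F(p,y)<0$ whenever $\sinh d(p,x)<\theta s$. Hence $\sinh d(x,G(y))\ge\theta s$, and $x$ is not an $r'$-solution. □

*Proof of Theorem 3.2* For the upper bound, let $\delta:=\delta(M)<\infty$. Suppose that a $2$-system has $\bigcap_iN_{2\delta}(G_i)=\varnothing$, and take $x$ and $I$ as in (3). Since $y_i\in G_i$, we have $d(x,y_i)>2\delta$ for $i\in I$. By (3), two of these points, $y_i$ and $y_j$, make an obtuse angle at $x$.

Let $p\in[x,y_i]$ with $t:=d(x,p)>\delta$. As $\exp_x^{-1}$ is nonexpansive, $d(p,[x,y_j])\ge t$. Therefore $d(p,[y_i,y_j])\le\delta$. Letting $t\downarrow\delta$ gives $d(x,[y_i,y_j])\le2\delta$. This contradicts (3), because $[y_i,y_j]\subseteq G_i\cup G_j$. Lemma 3.1 yields $r_2(M)\le2\delta$.

For the lower bound, let $r>r_2(M)$ and take distinct points $y_0,y_1,y_2$, indexed modulo $3$. On $\Omega=M$, put $G(y_i):=[y_i,y_{i+1}]$, and $G(y):=M$ for all other $y$. This problem is $2$-admissible. An $r$-solution provides three points, one on each side, at mutual distances at most $2r$. By convexity of the distance to a side, each side lies within $2r$ of the other two. Hence $\delta(M)\le2r$. □

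*Proof of Theorem 3.3* Suppose first that $k\le\rho$. For any $R>0$, a maximal flat contains a regular simplex of inradius $R$ with vertices $y_0,\dots,y_k$, indexed modulo $k+1$. On $\Omega=M$, let $G(y_i)$ be the facet opposite $y_{i+1}$, and put $G(y):=M$ for all other $y$. Every nonempty proper index set contains some $i$ but not $i+1$, so the problem is $k$-admissible.

The projection of an $r$-solution onto the simplex is within $r$ of all facets. Its distances to the facet hyperplanes have sum $(k+1)R$, so $r\ge R$. Thus $r_k(M)=\infty$.

For the converse, it suffices to treat $k=\rho+1$. Consider a $k$-system indexed by $\{0,\dots,m\}$, where we may assume $m\ge1$.

For $1\le|I|\le k$, define a singular simplex $\sigma_I$ inductively. Put $\sigma_{\{i\}}:=y_i$, and let $\sigma_I$ be the geodesic cone from $y_{\min I}$ over $\sigma_{I\setminus\{\min I\}}$. The faces of $\sigma_I$ are the $\sigma_J$ with $J\subset I$, and $|\sigma_I|\subseteq\operatorname{conv}\{y_i:i\in I\}$. Hence, for every nonempty $I$,
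$$S_I:=\bigcup_{J\subseteq I,\ 1\le|J|\le k}|\sigma_J|\ \subseteq\ \bigcup_{i\in I}G_i. \tag{7}$$
If $|I|\le n+1$, then Lemma 3.5 shows that $S_I$ has type $(L,D)$, where $L:=2^{n+1}w^{k-1}$ and $D:=(k-1)D_0$.

We now construct $(|I|-1)$-chains $c_I$ and a constant $R$, depending only on $M$, such that
$$\partial c_I=\sum_{i\in I}c_{I\setminus\{i\}}\quad(|I|\ge2),\qquad|c_I|\subseteq\{x:d(x,S_I)<R\}. \tag{8}$$

- For $|I|\le k$, take $c_I:=\sigma_I$, and set $R_k:=0$.
- For $k<l:=|I|\le n+1$, the sum in (8) is, by induction, a cycle of dimension $l-2\ge\rho$ in $N_{R_{l-1}}(S_I)$. Lemma 3.6 fills it in $N_{R_l}(S_I)$, where $R_l:=R_{l-1}+D'(M,L,D+R_{l-1})$.
- Put $R:=R_{n+1}+1$. For $|I|\ge n+2$, the sum is a cycle of dimension at least $n$ in the open set in (8). It bounds there, because open subsets of $M\cong\mathbb R^n$ have no homology in these dimensions [22, Proposition 3.29].

Suppose that $\bigcap_iN_R(G_i)=\varnothing$, and let $g$ be the map (4) with $r=R$. By (7) and (8), $g$ sends $|c_I|$ into
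$$Z_I:=\bigcup_{i\in I}\{\lambda\in\Delta:\lambda_i=0\}\subseteq\partial\Delta.$$
For proper $I$, the set $Z_I$ is star-shaped about any vertex $e_l$ with $l\notin I$, and so it is acyclic. The affine homeomorphism of $\partial\Delta$ that permutes the vertices cyclically also sends each proper face $\Delta_I$ into $Z_I$, since the shifted index set omits an element of $I$.

By the acyclic carrier theorem, this homeomorphism and the augmentation-preserving chain map $\Delta_I\mapsto g_\#c_I$ induce the same map on the homology of $\partial\Delta$. The first sends the fundamental class to a nonzero class. The second sends it to zero, because the image cycle is the boundary of $g_\#c_{\{0,\dots,m\}}$, a chain in $\partial\Delta$. This contradiction and Lemma 3.1 give $r_k(M)\le R$. □

*Remark 3.3* This proof uses only that $M$ is covered by a family of $\rho$-dimensional flats satisfying $(*)$. In a Gromov hyperbolic Hadamard manifold, the geodesic lines form such a family with $w=2$ and $D_0=\delta(M)$: consider the triangles with vertices $o,\gamma(-t),\gamma(t)$ and let $t\to\infty$. The property also passes to products. Hence Theorem 3.3 holds for finite products of symmetric and Gromov hyperbolic Hadamard manifolds, where $\rho$ is the sum of the ranks and each hyperbolic factor counts as one.

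## 4 Conclusions

Under a negative upper curvature bound, a covering condition on $k$ points yields approximate solutions of the coercive GVEP. The error does not depend on the domain, and our bound is optimal in every hyperbolic space. Pairs of points suffice for a uniform error exactly on the Gromov hyperbolic Hadamard manifolds. On symmetric Hadamard manifolds, the number of points required is the rank plus one, although we have not found the best radius in higher rank.

The proof of Theorem 3.3 shows that a $k$-dimensional flat forces $r_k(M)=\infty$ on any Hadamard manifold. For $3\le k<n$, we do not know whether this is the only obstruction when $M$ covers a compact manifold.
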